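# Undecidability of Strict Correlation Inequalities for Ferromagnetic Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every generalized Ising model can be transformed exactly into a Boltzmann machine, at the price of local fields and couplings of both signs. We ask when the machine can be ferromagnetic, meaning a finite graph with finite positive couplings and no fields. For four visible spins we give a complete criterion. For fourteen or more, we prove that no criterion made of finitely many polynomial or exponential inequalities exists. For a fixed, sufficiently large number of visible spins, no algorithm decides whether a family of models given by a polynomial equation contains a representable member. Nor can an algorithm decide whether a strict polynomial inequality among correlations holds for all zero-field Ising ferromagnets. The results concern exact representation. Non-strict inequalities, and the decision problem for a single model, are not settled.

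## I. Introduction

Hidden spins are a standard means of trading complicated interactions for simple ones, in machine learning as well as in statistical mechanics. Yoshioka, Akagi, and Katsura [1] showed that every generalized Ising model is exactly the marginal of a Boltzmann machine, and ran the Swendsen–Wang algorithm on that machine. They noted that the transformation is not unique and left its best choice open. A particularly attractive choice is a machine without fields or antiferromagnetic bonds, for which Swendsen–Wang mixes in polynomial time at every temperature [2]. The star-triangle transformation in Ref. [1] comes with explicit inequalities that say when it applies. Is there a criterion of the same kind for the existence of a ferromagnetic machine?

The question belongs to the problem of characterizing ferromagnetic correlations, raised by Kelly and Sherman [3]. Galashin and Pylyavskyy [4] answered it for boundary spins of planar graphs by a finite list of polynomial conditions. At zero temperature, the boundary energies of arbitrary graphs form a rational polyhedral cone [5]. For arbitrary graphs at finite temperature, Bulatov et al. [6] described the marginals of three spins. They remarked that four spins are already hard to describe, and that membership in their class, which is closed under limits, might be undecidable for some fixed number of spins.

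Here we show that the finite descriptions of Refs. [4,5] have no counterpart for general ferromagnets. A finite criterion exists for four visible spins (Theorem 1), but not for fourteen or more (Theorem 2). For a fixed larger number, the existence of a representable model satisfying a given polynomial equation is undecidable (Theorem 3). The main step is a rigidity estimate that is uniform in the number of hidden spins. It shows that finitely many conditions on the visible weights force the hidden spins to trace a run of a finite automaton. The strategy of isolating a discrete set by polynomial conditions follows Hatami and Norin's work on homomorphism densities [7], and the encoding of computations is adapted from Endrullis, Shallit, and Smith [8].

In Sec. II we solve the four-spin case and use it to reduce certain machines to chains. Section III introduces the conditions on the visible weights and proves Theorems 2 and 3. Section IV discusses what remains open. Appendix A determines the sign of the four-spin coupling, and Appendices B and C prove the two halves of the rigidity statement.

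## II. Algebraic reduction of ferromagnetic Boltzmann factors

A *ferromagnetic Boltzmann machine* (FBM) is a finite graph $G$ with couplings $0<J_{uv}<\infty$ on its edges and $n$ vertices declared visible. Its Boltzmann factor is

$$Z(\sigma)=\sum_{h}\exp\Big(\sum_{uv}J_{uv}x_ux_v\Big),\qquad x=(\sigma,h),$$

where $h$ runs over the configurations of the hidden spins. Two machines are *equivalent* if their factors are proportional. We write $\mathcal M_n$ for the set of all normalized distributions $\pi\propto Z$ obtained in this way. It is closed under marginalization: summing out visible spins gives a member of a smaller $\mathcal M_{n'}$.

Decorating every edge by the decoration-iteration transformation turns an FBM into a deep Boltzmann machine with two hidden layers and positive couplings. Allowing arbitrary graphs therefore agrees with the architecture of Ref. [1].

### A. Two-replica determinant

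Single out two visible spins $s,t$, and let $T$ be the set of the others. For $\tau\in\{\pm1\}^T$ define

$$D(\tau)=Z(+,+,\tau)Z(-,-,\tau)-Z(+,-,\tau)Z(-,+,\tau).$$

Call a path from $s$ to $t$ that avoids $T$ a *wire*, and a path joining two distinct spins of $T$ a *link*.

**Lemma 1.** *We have $0\le D(\tau)\le D(+)$. Moreover, $D(+)>0$ if and only if a wire exists, and $D$ is constant if and only if every wire meets every link.*

*Proof.* We use the usual duplicate variables. Take two replicas $x,x'$ equal to $\tau$ on $T$, and put $y=(x-x')/2$ and $z=(x+x')/2$. Then $x_ux_v+x'_ux'_v=2(y_uy_v+z_uz_v)$, and $2D$ is the weighted sum of $y_sy_t$. Grouping terms by the support $A$ of $y$ gives

$$2D(\tau)=\sum_{A\ni s,t,\;A\cap T=\emptyset} Y_A\,Z^{(2)}_{G-A}(\tau).$$

Here $Y_A$ is the unnormalized $s$–$t$ correlation in $G[A]$, and $Z^{(2)}_{G-A}$ is the Boltzmann factor of $G-A$, both with doubled couplings.

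By the Fortuin–Kasteleyn expansion, $Y_A\ge0$, with strict inequality exactly when $A$ contains a wire. The same expansion gives $Z^{(2)}_{G-A}(\tau)\le Z^{(2)}_{G-A}(+)$, with equality exactly when no path in $G-A$ joins spins of $T$ with opposite signs. All the claims follow. ∎

### B. Four-spin interaction as FBM

Any positive, flip-symmetric weight on four spins can be written as

$$Z(\sigma)=\Delta\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+K\sigma_1\sigma_2\sigma_3\sigma_4\Big).\tag{1}$$

**Theorem 1.** *The weight (1) is proportional to that of an FBM if and only if all $J_{ij}\ge0$ and*

$$0\le-\tanh2K\le\tanh2J_{ij}\,\tanh2J_{kl}\tag{2}$$

*for each of the three pairings $ij|kl$. The machine can then be chosen to consist of edges among the visible spins and, if $K<0$, one hidden spin joined to all four.*

The second inequality in (2), written in terms of correlations, is a familiar consequence of the switching lemma; see Ref. [9]. The point of the theorem is that the list is complete.

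*Proof.* Take $\{s,t\}=\{i,j\}$ and $\epsilon=\sigma_k\sigma_l$. Then

$$D_\epsilon=2\Delta^2e^{2\epsilon J_{kl}}\sinh2(J_{ij}+\epsilon K),$$

and $D_+-D_-$ is a positive multiple of $\tanh2J_{ij}\tanh2J_{kl}+\tanh2K$. Lemma 1 thus gives $J_{ij}\ge|K|$ and the second inequality in (2). The inequality $K\le0$ is proved in Appendix A.

Conversely, if $K=0$, no hidden spin is needed. If $K<0$, lower $J_{12},J_{13},J_{14}$ until the second inequality in (2) is an equality for all three pairings. The removed amounts can be restored by direct edges, so it suffices to realize the lowered weight by a star.

The lowered weight has $J_{ij}>|K|$ for all pairs, so it is log-supermodular and every $D_\epsilon$ is positive. By the FKG inequality, its correlations $m_{ij}=\langle\sigma_i\sigma_j\rangle$ are at least the averaged conditional covariances, and hence positive. In terms of correlations, $D_\epsilon$ is a fixed positive multiple of

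$$(1+\epsilon m_{kl})(m_{ij}+\epsilon m_{1234})-(m_{ik}+\epsilon m_{il})(m_{jk}+\epsilon m_{jl}).\tag{3}$$

The three equations $D_+=D_-$ give $m_{1234}=m_{12}m_{34}=m_{13}m_{24}=m_{14}m_{23}$. Hence $m_{ij}=t_it_j$ and $m_{1234}=t_1t_2t_3t_4$, where $t_i=(m_{ij}m_{ik}/m_{jk})^{1/2}$.

Expression (3) now equals $t_it_j(1-t_k^2)(1-t_l^2)$. It is positive for all pairings, and $m_{ij}<1$, so every $t_i<1$. The star with couplings $\operatorname{artanh}t_i$ has exactly these correlations. ∎

Adding isolated visible spins shows that an FBM with at most three visible spins is equivalent to one with no hidden spin.

### C. Constant determinant and chains

An FBM is a *chain* if $G-T$ is a path from $s$ to $t$ and no edge joins two spins of $T$. The next lemma recognizes chains from their visible weights. It is similar in spirit to the recent result that Pfaffian relations force an equivalent planar Ising model [10].

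**Lemma 2.** *If $D$ is a positive constant, the machine is equivalent to a chain.*

*Proof.* By Lemma 1, a wire exists and every wire meets every link. Let $s=v_0,v_1,\dots,v_r=t$ be the vertices lying on all wires, in order. Let $\Lambda$ be a component of $G-T-\{v_0,\dots,v_r\}$. It is adjacent to at most two of the $v_k$, and these are consecutive, since otherwise some wire would bypass a $v_k$. For the same reason, edges among the $v_k$ join only consecutive ones.

We claim that $\Lambda$ is adjacent to at most two spins of $T$. Suppose it is adjacent to three. Every wire then meets $\Lambda$, between some fixed $v_k$ and $v_{k+1}$. These two vertices are not adjacent. No single vertex of $\Lambda$ separates them in $G[\Lambda\cup\{v_k,v_{k+1}\}]$, because such a vertex would lie on all wires. Menger's theorem gives two internally disjoint paths $Q_1,Q_2$ between them, with nonempty interiors in $\Lambda$.

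From each of the three spins, walk inside $\Lambda$ until first reaching $Q_1\cup Q_2$. Two of the walks reach the same path, say $Q_1$. They give a link that avoids a wire through $Q_2$, a contradiction.

Thus each $\Lambda$ has at most four neighbors. By Theorem 1 we may replace it by edges among those neighbors and at most one hidden spin, which is then adjacent to some $v_k,v_{k+1}$ and to two spins of $T$. The new machine is equivalent to the old one, so Lemma 1 applies to it. It therefore has no edge within $T$, and each new hidden spin lies on every wire. Hence it is a chain. ∎

For chains we give each edge a *cost* $2J$, paid when its ends disagree, and normalize

$$Z(\sigma)=\sum_xe^{-E_\sigma(x)}.$$

Here $x$ is the configuration on the path, with its ends fixed by $\sigma$, and $E_\sigma(x)$ is the total cost. Let $c_e$ be the cost of a path edge $e$. Let $g_{ua}\ge0$ be the cost between a path site $u$, possibly $s$ or $t$, and a spin $a\in T$, and put $g_a=\sum_ug_{ua}$. Multiplying the determinants of the transfer matrices gives

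$$D=\exp\Big(-\sum_{a\in T}g_a\Big)\prod_e\big(1-e^{-2c_e}\big).\tag{4}$$

## III. Computation on a ferromagnetic Boltzmann machine

### A. Tests on the visible weights

A *scheme* consists of an integer $B\ge1$ and a finite directed graph on $\mathcal A\cup\{s,t\}$. The graph has no loops, no pair of opposite arcs, no arc into $s$, no arc out of $t$, and no arc $s\to t$. We write $\mathcal P(\alpha)$ for the set of predecessors of $\alpha$. The visible spins of the scheme are $s$, $t$, and a *group* of $B+3$ spins for each $\alpha\in\mathcal A$. The groups make up $T$, and $n=2+(B+3)|\mathcal A|$.

A *flow* $\theta$ assigns nonnegative numbers to the arcs so that the inflow at each $\alpha\in\mathcal A$ is $B$ times its outflow $w_\alpha$. Let $Y$ be the outflow of $s$ and $U$ the inflow of $t$. For $X\subseteq\mathcal A\cup\{s,t\}$, let $\theta(X)$ be the total flow on arcs with exactly one end in $X$. In particular, $\theta(\{\alpha\})=(B+1)w_\alpha$.

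Let $\sigma^X$ be the visible configuration that equals $-1$ exactly on the spins and groups listed in $X$. The configurations $\sigma^{X,a}$ and $\sigma^{X,a,a'}$ are obtained from it by reversing the indicated spins. Put $S(\sigma)=\log[Z(+)/Z(\sigma)]$.

A distribution *passes the test* $(\theta,\eta)$ if the following hold for all $X$, all $\alpha\in\mathcal A$, and all distinct $a,a'$ in group $\alpha$:

- **(T1)** $D$ is constant, and $Z(+)^2\le D\exp\big[(B+3)\sum_\alpha w_\alpha+\eta\big]$.
- **(T2)** $|S(\sigma^X)-\theta(X)|\le\eta$.
- **(T3)** $S(\sigma^{X,a})\ge\theta(X)+w_\alpha-\eta$.
- **(T4)** $S(\sigma^{\mathcal P(\alpha),a,a'})\ge\theta(\mathcal P(\alpha))+2w_\alpha-\eta$.

These conditions do not depend on the normalization of $Z$. Flows form a convex cone, but only those that come approximately from a single walk can pass with small $\eta$.

**Proposition 1.** *Fix a scheme.*

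*(i) Let $s=\alpha_0,\alpha_1,\dots,\alpha_L,\alpha_{L+1}=t$ be a directed walk, and let $c_k=YB^{-k}$ with $c_L\ge1$. Let $\theta$ be the flow obtained by placing $c_k$ on the step $\alpha_k\to\alpha_{k+1}$ and summing over repeated arcs. Then some member of $\mathcal M_n$ passes the test $(\theta,2L)$.*

*(ii) There is a constant $C$, depending only on the scheme, with the following property. If a member of $\mathcal M_n$ passes a test $(\theta,\eta)$ with $\eta\ge1$ and $U\ge C\eta$, then there are a directed walk $s,\alpha_1,\dots,\alpha_L,t$ and numbers $c_0,\dots,c_L$ such that*

$$|c_0-Y|+|c_L-U|+\sum_{k=1}^L|c_{k-1}-Bc_k|+\sum_{\alpha\in\mathcal A}\Big|w_\alpha-\sum_{k:\alpha_k=\alpha}c_k\Big|\le C\eta.\tag{5}$$

The proofs are in Appendices B and C. From now on, $O(\eta)$ denotes a quantity whose absolute value is at most $\eta$ times a constant depending only on the schemes involved.

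For $B\ge2$, the errors $e_k=c_k-YB^{-k}$ obey $|e_k|\le(|e_{k-1}|+|c_{k-1}-Bc_k|)/B$. Thus $\sum_k|e_k|=O(\eta)$, and (5) gives

$$U=YB^{-L}+O(\eta),\qquad w_\alpha=Y\sum_{k:\alpha_k=\alpha}B^{-k}+O(\eta).\tag{6}$$

### B. Absence of a finite criterion for fourteen spins

**Theorem 2.** *For $n\ge14$, the set $\mathcal M_n$ is not definable in $(\mathbb R,+,\cdot,<,\exp)$. In particular, it is not semialgebraic. It cannot be described by finitely many equations and inequalities built from the probabilities or the many-spin couplings by arithmetic operations, exponentials and logarithms, even with auxiliary real variables.*

*Proof.* Since $\mathcal M_{14}$ is a linear image of $\mathcal M_n$, it suffices to treat $n=14$. Use the scheme with $B=1$, $\mathcal A=\{1,2,3\}$, and arcs

$$s\to1\to2\to3\to1,\qquad 3\to t.$$

It has $2+4\cdot3=14$ visible spins. Every walk from $s$ to $t$ visits each of $1,2,3$ the same number $\ell\ge1$ of times.

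Let $I$ be the set of real $\rho$ with the following property: for every $\varepsilon>0$, some member of $\mathcal M_{14}$ passes a test $(\theta,\eta)$ with $1\le\eta\le\varepsilon U$ and $w_1=\rho U$. Proposition 1(i) with $U\to\infty$ shows that $I$ contains every positive integer.

Conversely, let $\rho\in I$ and take $\varepsilon$ small. Equation (5) gives $c_k=U+O(\eta)$ for every $k$, so $|\rho-\ell|\le C_1\ell\varepsilon$ for some integer $\ell\ge1$ and an absolute constant $C_1$. For small $\varepsilon$ this forces $\ell\le2\rho$. Letting $\varepsilon\to0$ shows that $\rho$ is a positive integer.

Thus $I=\{1,2,3,\dots\}$. If $\mathcal M_{14}$ were definable, so would be $I$. This contradicts Wilkie's theorem [11], by which every subset of $\mathbb R$ definable in this structure is a finite union of points and intervals. ∎

### C. Undecidability for a fixed number of spins

**Theorem 3.** *There is an integer $n_0$ such that, for each fixed $n\ge n_0$, no algorithm decides whether a given integer polynomial $P$ in the correlations $\langle\prod_{i\in A}\sigma_i\rangle$, $A\subseteq\{1,\dots,n\}$, vanishes somewhere on $\mathcal M_n$. Consequently, no algorithm decides whether a given strict polynomial inequality among these correlations holds for all finite zero-field ferromagnets with finite couplings.*

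*Proof.* The second statement follows from the first by considering $P^2>0$. We prove the first in four steps.

*Encoding of computations.* Fix a one-tape Turing machine whose halting problem is undecidable. Write its configurations as words, with initial state $q_0$ and blank symbol $\square$. Identify the states, the tape symbols and a separator $\#$ with the digits $1,\dots,d$, and put $B=2d+2$.

As in Ref. [8], consider words with two tracks. We write $[v\,|\,u]$ for a piece with upper track $v$ and lower track $u$ of the same length. Let $\mathcal R$ consist of all words

$$[v_0\#\,|\,0\cdots0]\;[v_1\#\,|\,u_1\#]\cdots[v_r\#\,|\,u_r\#]\;[0\cdots0\,|\,u_{r+1}\#].$$

Here $v_0=q_0y\square\cdots\square$ for some input $y$, with at least one blank. Each $u_i$ yields $v_i$ in one move, and $u_{r+1}$ is a halting configuration. This language is regular, since a move changes only a bounded window.

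The two tracks have the forms $z0\cdots0$ and $0\cdots0z'$, where $z$ and $z'$ contain no zero. The equality $z=z'$ means that $u_{i+1}=v_i$ for all $i$. Therefore the machine halts on $y$ exactly when $\mathcal R$ contains a word with $z=z'$ whose upper track begins with $q_0y\square$.

*Two schemes.* Take a finite automaton for $\mathcal R$. The vertices of the first scheme are pairs $(e,k)$, where $e$ is a transition and $k\in\mathbb Z/3$. There is an arc $(e,k)\to(e',k+1)$ when $e'$ can follow $e$. There is an arc $s\to(e,0)$ when $e$ leaves the initial state, and an arc $(e,k)\to t$ when $e$ enters an accepting state. The counter $k$ excludes loops and opposite arcs, and the walks from $s$ to $t$ spell exactly the words of $\mathcal R$. If $\alpha$ reads the digits $[f_\alpha\,|\,f'_\alpha]$, put

$$V=\sum_\alpha f_\alpha w_\alpha,\qquad V'=\sum_\alpha f'_\alpha w_\alpha.$$

The second scheme has the same $B$ and arcs $s\to1\to2\to3\to1$, together with arcs from each of $1,2,3$ to $t$. It has walks of every length $L\ge1$. We mark its flow by hats, and give the two schemes disjoint sets of visible spins.

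For an input $y$, let $\ell$ be the length of $q_0y\square$, and let $p$ be the base-$B$ fraction with these digits. Consider the following system. The two marginals pass the tests $(\theta,\eta)$ and $(\hat\theta,\eta)$, and

$$\begin{gathered}e^\eta\ge3,\qquad U\ge C'\eta,\qquad \hat Y=V,\qquad\hat U=V',\\ Y\ge B^\ell U,\qquad pY\le V\le\big(p+\tfrac12B^{-\ell}\big)Y.\end{gathered}\tag{7}$$

Here $C'$ is a large integer depending only on the two schemes. We claim that some FBM satisfies this system if and only if the Turing machine halts on $y$.

*Correctness.* Suppose it halts, and let the corresponding word have length $L$ and tracks $z0^j$ and $0^jz$. Apply Proposition 1(i) to the first scheme with $\eta=2L$, $U=C'\eta$ and $Y=B^LU$. Then $V'=VB^{-j}\ge U$. Apply it also to a walk of length $j$ in the second scheme, with $\hat Y=V$. The disjoint union of the two machines satisfies (7). The last condition holds because the digits after position $\ell$ contribute less than $B^{-\ell}d/(B-1)<B^{-\ell}/2$ to $V/Y$.

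Conversely, suppose an FBM satisfies the system. Proposition 1(ii) gives a word of $\mathcal R$ of some length $L$. Let $\xi,\xi'$ be its tracks read as base-$B$ integers, and put $\delta=YB^{-L}$. By (6),

$$\delta=U+O(\eta),\qquad V=\delta\xi+O(\eta),\qquad V'=\delta\xi'+O(\eta).$$

Since $\xi'\ge1$, we have $\hat U\ge U-O(\eta)$, so Proposition 1(ii) also applies to the second scheme. It gives $V'=VB^{-j}+O(\eta)$ for some $j\ge1$. For large $C'$ it follows that

$$|\xi'-\xi B^{-j}|<1/B.$$

All digits are at most $d$, so the fractional part of $\xi B^{-j}$ is below $1/2$. Hence $\xi'=\lfloor\xi B^{-j}\rfloor$, and that fractional part is in fact below $1/B$. The upper track therefore begins with $z'$ followed by a zero, which means $z=z'$.

Finally, $Y\ge B^\ell C'\eta$ gives $|V/Y-\xi B^{-L}|<B^{-\ell}/2$. The truncation of $\xi B^{-L}$ to $\ell$ digits differs from it by less than $B^{-\ell}/2$, from below. By the last condition of (7), this truncation lies strictly within $B^{-\ell}$ of $p$, and so equals $p$. The upper track thus begins with $q_0y\square$, and the Turing machine halts on $y$.

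*A single polynomial.* Use as variables the exponentials of $\eta$ and of the flow values. The system then becomes a list of polynomial equations and non-strict inequalities with integer coefficients, in these variables and the correlations. The list is computable from $y$, and the numbers of variables and conditions do not depend on $y$.

Turn each inequality into an equation by adding a nonnegative slack variable. For every variable, add a new pair of visible spins, with correlation $m$. In any FBM we have $0\le m<1$, and an isolated pair realizes every such value. Write each exponential as $1/(1-m)$ and each slack as $m/(1-m)$. Clear denominators, and let $P$ be the sum of the squares of the resulting equations. The total number $n_0$ of visible spins is independent of $y$, and for $n\ge n_0$ the polynomial $P$ has a zero on $\mathcal M_n$ exactly when the Turing machine halts on $y$. ∎

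## IV. Conclusion and Discussion

For four spins, the existence of a ferromagnetic Boltzmann machine is decided by inequalities as simple as those of the star-triangle transformation. The criterion can be applied cell by cell. For example, the square lattice with nearest-neighbor coupling $J\ge0$, diagonal coupling $J'\ge0$ and plaquette coupling $K$ has an FBM with at most one hidden spin per plaquette whenever

$$0\le-\tanh2K\le\min(\tanh^2J,\ \tanh^22J').$$

For fourteen spins no finite criterion exists, and for a fixed larger number of spins the problem of finding a representable model in a polynomial family is undecidable.

Three questions remain. First, Lemma 2 uses an exact equality, so Theorems 2 and 3 concern $\mathcal M_n$ and not its closure. In particular, we have not shown that non-strict polynomial inequalities are undecidable. Second, Theorem 3 concerns families of models, and does not settle the membership problem for a single weight raised in Ref. [6]. Third, we do not know whether $\mathcal M_n$ is semialgebraic for $5\le n\le13$, and we have not estimated $n_0$.

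## Appendix A: Sign of the four-spin coupling

We use the four-replica rotation of Ellis and Monroe [12]. The zero-temperature counterpart of the resulting inequality is the monogamy inequality for minimum cuts [5].

Let $H$ be the symmetric matrix with rows $(++++)$, $(++--)$, $(+-+-)$, $(+--+)$. Let $\Pi_+$ be the product of $Z$ over these four configurations, and let $\Pi_-$ be the same product with $\sigma_4$ reversed in each factor. The columns of $H$ are orthogonal, so (1) gives $\Pi_+/\Pi_-=e^{8K}$.

In four replicas each vertex carries a vector $x_u\in\{\pm1\}^4$. Put $\xi_u=Hx_u/2$, which preserves inner products. Visible spin $i$ has $\xi_i=2e_i$, except that $\xi_4=-2e_4$ in $\Pi_-$. A hidden $\xi_u$ ranges over the eight vectors $\pm2e_i$ and the eight sign vectors with product $-1$. The sum of a monomial over these sixteen vectors is positive if all four exponents are even, negative if all are odd, and zero otherwise.

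Expand $\exp(\sum J_{uv}\,\xi_u\cdot\xi_v)$ in monomials, whose coefficients are nonnegative. Consider a nonzero term in which $q$ hidden vertices have all exponents odd. The total degree in the fourth coordinate is even, so the degree of visible spin 4 has the parity of $q$. The term thus has sign $(-1)^q$ in $\Pi_+$, and it is positive with the same absolute value in $\Pi_-$. Hence $\Pi_+\le\Pi_-$, that is, $K\le0$.

## Appendix B: Chain associated with a walk

We prove Proposition 1(i). Take a path $s=u_0,u_1,\dots,u_{L+1}=t$ with cost $c_k$ between $u_k$ and $u_{k+1}$. For $1\le k\le L$, join $u_k$ to every spin of group $\alpha_k$ with cost $c_k$. The two path edges at $u_k$ have total cost $(B+1)c_k$.

If a group has at most one dissenting spin, opposing its majority at $u_k$ costs at least $(B+1)c_k$ more on the group edges. It is therefore optimal for $u_k$ to follow the majority. The minimum costs at $\sigma^X$ and $\sigma^{X,a}$ are consequently $\theta(X)$ and $\theta(X)+w_\alpha$.

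For the configuration in (T4), the sites outside type $\alpha$ may likewise be set to follow their groups. A site $u_k$ with $\alpha_k=\alpha$ then has its left neighbor at $-1$ and its right neighbor at $+1$. Its two values cost $2c_k+Bc_k$ and $(B+1)c_k+c_k$, which are equal. The minimum cost is thus $\theta(\mathcal P(\alpha))+2w_\alpha$.

There are $2^L$ hidden configurations, so $S$ differs from the minimum cost by at most $L\log2$. This proves (T2)–(T4). By (4), $D$ is constant, and

$$\log\frac{Z(+)^2}{D}-(B+3)\sum_\alpha w_\alpha\le2L\log2-(L+1)\log(1-e^{-2})\le2L.$$

This proves (T1).

## Appendix C: Recovering the walk from the visible weights

We prove Proposition 1(ii). By (T1) and Lemma 2, we may assume that the machine is a chain, normalized as in Sec. II C. Its length is arbitrary, and no constant below depends on it. We write $\langle\cdot\rangle_X$ for the Gibbs average at $\sigma^X$.

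### 1. Total costs

Reversing a spin $a$ of group $\alpha$ changes any cost by at most $g_a$. Condition (T3) with $X=\emptyset$ therefore gives $g_a\ge w_\alpha-\eta$. From (4) and (T1),

$$2\log Z(+)+\sum_ag_a\le(B+3)\sum_\alpha w_\alpha+\eta.$$

Since $Z(+)\ge1$, we obtain

$$g_a=w_\alpha+O(\eta),\qquad-\log Z(\sigma)=S(\sigma)+O(\eta).\tag{8}$$

Let $r_a=\sum_ug_{ua}\mathbf 1[x_u\ne\sigma^X_a]$. By Jensen's inequality,

$$\frac{Z(\sigma^{X,a})}{Z(\sigma^X)}=\big\langle e^{-g_a+2r_a}\big\rangle_X\ge e^{-g_a+2\langle r_a\rangle_X}.$$

By (T2) and (T3), the left side is at most $e^{-w_\alpha+2\eta}$. Hence, for every $X$ and $a$,

$$\langle r_a\rangle_X=O(\eta).\tag{9}$$

### 2. Number of domain walls

We show that, for each $\gamma\in\mathcal A\cup\{s,t\}$, the expected number of disagreeing path edges at $\sigma^{\{\gamma\}}$ is $O(\eta)$.

First let $\gamma=\alpha\in\mathcal A$, and fix distinct $a,a'$ in its group. Suppose $x$ has $\nu$ maximal intervals of minus spins. Distribute these intervals between two replicas in all $2^\nu$ ways, each replica being plus elsewhere. The pair of replicas determines both $x$ and the distribution, and the path costs of the replicas add up to that of $x$. Give the replicas the visible configurations $\sigma^{\{\alpha\},a}$ and $\sigma^{\{\alpha\},a'}$.

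Let $G_u$ be the total cost between $u$ and group $\alpha$, and $G'_u$ the total cost between $u$ and all other groups.

- If $x_u=+1$, the replicas together pay at most $2G_u$ at $u$, whereas $x$ pays $G_u$.
- If $x_u=-1$, they pay $G_u+G'_u\pm(g_{ua}-g_{ua'})$, with the two signs equally often, whereas $x$ pays $G'_u$.

The average total cost of the replicas is therefore at most $E_{\sigma^{\{\alpha\}}}(x)+\sum_uG_u$. Jensen's inequality gives

$$Z(\sigma^{\{\alpha\},a})\,Z(\sigma^{\{\alpha\},a'})\ge e^{-\sum_uG_u}\,Z(\sigma^{\{\alpha\}})\,\langle2^\nu\rangle_{\{\alpha\}}.$$

By (T3) and (8), the left side is at most $\exp[-(2B+4)w_\alpha+O(\eta)]$. By (T2) and (8), the factor multiplying $\langle2^\nu\rangle$ is $\exp[-(B+3)w_\alpha-(B+1)w_\alpha+O(\eta)]$. Hence $\langle\nu\rangle=O(\eta)$, and there are $2\nu$ domain walls.

For $\gamma=s$, keep the minus interval containing $s$ in the first replica and distribute the other $\nu$ intervals. Give the replicas the visible configurations $\sigma^{\{s\}}$ and $+$. All costs now add exactly, so

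$$Z(\sigma^{\{s\}})Z(+)\ge Z(\sigma^{\{s\}})\langle2^\nu\rangle_{\{s\}}.$$

Again $\langle\nu\rangle=O(\eta)$. The case $\gamma=t$ is the same.

### 3. Types

Say that a hidden site $u$ has *type* $\alpha\in\mathcal A$ if, at every $\sigma^{\{\gamma\}}$, it agrees with group $\alpha$ with probability at least $3/4$. A site has at most one type. Give $s$ and $t$ the types $s$ and $t$. At $\sigma^X$, call a typed site *correct* if it is minus exactly when its type belongs to $X$.

A path site not of type $\alpha$ disagrees with group $\alpha$ with probability greater than $1/4$ at some $\sigma^{\{\gamma\}}$. By (9), the edges from a group to sites not of its type therefore have total cost $O(\eta)$.

Next we claim that, at each $\sigma^{\{\gamma\}}$,

$$\Pr(\text{all typed sites are correct})\ge e^{-O(\eta)}.\tag{10}$$

The typed sites, read from $s$, form a Markov chain. For consecutive typed sites $u,v$, let $\kappa_{uv}$ be the probability of a domain wall between them. Then

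$$\Pr(u\text{ correct},\,v\text{ incorrect})\le\min(1/4,\kappa_{uv}).$$

Indeed, if their correct values agree, this event requires a wall. If their correct values differ, then $\kappa_{uv}\ge1/2$.

The conditional probability that $v$ is incorrect, given that $u$ is correct, is thus at most $\min(1/3,\,4\kappa_{uv}/3)$. Using $-\log(1-\lambda)\le3\lambda/2$ for $0\le\lambda\le1/3$, we find that minus the logarithm of the probability in (10) is at most $2\sum\kappa_{uv}$. This is $O(\eta)$ by Step 2, which proves the claim.

Now delete all edges from a group to sites not of its type. This changes every cost by $O(\eta)$. The untyped sites are left with only their two path edges, and we sum them out by the decoration-iteration transformation. The result is a chain of typed sites, multiplied by a constant. That constant is at least 1, and it is at most the modified $Z(+)$, which is $e^{O(\eta)}$.

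From here on, costs refer to this new chain. By (8), every configuration satisfies

$$E_\sigma(x)\ge S(\sigma)-O(\eta).\tag{11}$$

Let $c(X)$ be the cost of the all-correct configuration at $\sigma^X$. Then (T2), (10) and (11) give

$$c(X)\ge\theta(X)-O(\eta),\qquad c(\{\gamma\})=\theta(\{\gamma\})+O(\eta).$$

For distinct types $\gamma,\gamma'$, let $c_{\gamma\gamma'}$ be the total cost of the path edges between them. Let $\theta_{\gamma\gamma'}$ be the flow on the arc joining them in either direction, or zero if there is none. Since

$$2c_{\gamma\gamma'}=c(\{\gamma\})+c(\{\gamma'\})-c(\{\gamma,\gamma'\}),$$

we have $c_{\gamma\gamma'}\le\theta_{\gamma\gamma'}+O(\eta)$. The sums of the two sides over $\gamma'$ agree up to $O(\eta)$. Therefore

$$c_{\gamma\gamma'}=\theta_{\gamma\gamma'}+O(\eta).\tag{12}$$

### 4. Balance of each block

Divide the hidden sites into maximal runs of equal type, called *blocks*, with types $\alpha_1,\dots,\alpha_L$ in order. Let $c_0,\dots,c_L$ be the costs of the edges separating $s$, the blocks, and $t$. Then $c_0=Y+O(\eta)$ and $c_L=U+O(\eta)$. For large $C$, the assumption $U\ge C\eta$ and (12) show that the edge at $t$ corresponds to an arc. In particular, $L\ge1$ and $\alpha_L\to t$ is an arc.

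Let $g_{ka}$ be the total cost between block $k$ and a spin $a$ of its group, and let $\omega_k$ be the average of $g_{ka}$ over that group. Of the two edges leaving block $k$ along the path, let $p_k$ be the total cost of those leading to a type in $\mathcal P(\alpha_k)$, and $q_k$ the total cost of the rest. By (8) and (12), summing over blocks of type $\alpha$ gives

$$\sum\omega_k=w_\alpha+O(\eta),\quad\sum p_k=Bw_\alpha+O(\eta),\quad\sum q_k=w_\alpha+O(\eta).\tag{13}$$

Start from the configuration that is all-correct at $\sigma^{\{\alpha\}}$, and reverse the visible spin $a$. Its cost becomes $\theta(\{\alpha\})+w_\alpha+O(\eta)$. By (T3) and (11), no change of the hidden spins lowers this by more than $O(\eta)$. Reversing a block $k$ of type $\alpha$ lowers it by

$$p_k+q_k-(B+3)\omega_k+2g_{ka}.$$

Blocks of one type are not adjacent, so these changes add, and the sum of their positive parts is $O(\eta)$. Averaging over $a$ and using convexity, the positive parts of $p_k+q_k-(B+1)\omega_k$ also sum to $O(\eta)$. By (13), the signed sum is $O(\eta)$ as well. Hence

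$$\sum_k|p_k+q_k-(B+1)\omega_k|=O(\eta).$$

Repeat the argument, starting from the configuration that is all-correct at $\sigma^{\mathcal P(\alpha)}$ and reversing two visible spins $a,a'$. By (12), its cost is $\theta(\mathcal P(\alpha))+2w_\alpha+O(\eta)$, so (T4) applies. Reversing block $k$ now lowers the cost by

$$p_k-q_k-(B+3)\omega_k+2g_{ka}+2g_{ka'}.$$

Averaging over the pair $a,a'$ gives $\sum_k|p_k-q_k-(B-1)\omega_k|=O(\eta)$. Combining the two estimates, we obtain

$$\sum_k\big(|p_k-B\omega_k|+|q_k-\omega_k|\big)=O(\eta).\tag{14}$$

### 5. Reading off the walk

Put $\varepsilon_k=|p_k-Bq_k|$, so that $\sum_k\varepsilon_k=O(\eta)$, and set $\alpha_0=s$ and $\alpha_{L+1}=t$. We show by descending induction on $k=L,\dots,1$ that $\alpha_{k-1}\to\alpha_k$ is an arc, that $p_k=c_{k-1}$, and that $q_k=c_k$.

At stage $k$ we know that $\alpha_k\to\alpha_{k+1}$ is an arc. The scheme has no opposite arcs, so $\alpha_{k+1}\notin\mathcal P(\alpha_k)$, and hence $q_k\ge c_k$. The earlier stages give $c_{j-1}\ge c_j-\varepsilon_j$ for all $j>k$. Therefore, for large $C$,

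$$p_k\ge q_k-\varepsilon_k\ge c_L-\sum_{j\ge k}\varepsilon_j=U-O(\eta)>0.$$

The left neighbor of block $k$ must then have its type in $\mathcal P(\alpha_k)$. This gives $p_k=c_{k-1}$ and $q_k=c_k$, and completes the induction.

The blocks thus form a directed walk from $s$ to $t$. Equation (5) follows from (13), (14) and the estimates for $c_0$ and $c_L$. ∎

## References

[1] N. Yoshioka, Y. Akagi, and H. Katsura, *Transforming generalized Ising model into Boltzmann machine*, arXiv:1812.05269.

[2] H. Guo and M. Jerrum, *Random cluster dynamics for the Ising model is rapidly mixing*, Ann. Appl. Probab. **28**, 1292 (2018); W. Feng, H. Guo, and J. Wang, *Swendsen-Wang dynamics for the ferromagnetic Ising model with external fields*, arXiv:2205.01985.

[3] D. G. Kelly and S. Sherman, *General Griffiths' inequalities on correlations in Ising ferromagnets*, J. Math. Phys. **9**, 466 (1968).

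[4] P. Galashin and P. Pylyavskyy, *Ising model and the positive orthogonal Grassmannian*, arXiv:1807.03282.

[5] N. Bao, S. Nezami, H. Ooguri, B. Stoica, J. Sully, and M. Walter, *The holographic entropy cone*, arXiv:1505.07839.

[6] A. Bulatov, L. A. Goldberg, M. Jerrum, D. Richerby, and S. Živný, *Functional clones and expressibility of partition functions*, arXiv:1609.07377.

[7] H. Hatami and S. Norin, *Undecidability of linear inequalities in graph homomorphism densities*, J. Amer. Math. Soc. **24**, 547 (2011).

[8] J. Endrullis, J. Shallit, and T. Smith, *Undecidability and finite automata*, arXiv:1702.01394.

[9] M. Aizenman, H. Duminil-Copin, V. Tassion, and S. Warzel, *Emergent planarity in two-dimensional Ising models with finite-range interactions*, arXiv:1801.04960.

[10] D. van Engelenburg, L. Heeney, and M. Lis, *Double cluster swapping for spin models: Pfaffian relations and sharpness*, arXiv:2609.01362.

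[11] A. J. Wilkie, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc. **9**, 1051 (1996).

[12] R. S. Ellis and J. L. Monroe, *A simple proof of the GHS and further inequalities*, Commun. Math. Phys. **41**, 33 (1975).
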